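# Frank-Wolfe in One Sum: A Short Proof of Primal-Dual Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Jaggi (2013), which says that Frank-Wolfe algorithms reach a duality gap of order $1/K$ within $K$ iterations. Earlier proofs first establish the primal rate and then convert it into a bound on the gap. We need no primal rate: the one-step inequality, multiplied by a cubic polynomial, telescopes directly to the result. The proof covers approximate linear subproblems, line-search and fully corrective steps, and gives the constant $6$ in place of $27/4$.

## 1. Introduction

Let $\mathcal D$ be a non-empty compact convex subset of a Hilbert space, and let $f$ be convex and continuously differentiable. The method of Frank & Wolfe (1956) solves

$$\min_{x\in\mathcal D} f(x) \tag{1}$$

by minimizing one linear function over $\mathcal D$ per iteration.

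> **Algorithm 1** (Frank-Wolfe). Start at any $x^{(0)}\in\mathcal D$. For $k=0,\dots,K$, with $\gamma_k:=\frac{2}{k+2}$:
>
> a) choose $s_k\in\mathcal D$ minimizing $\langle s,\nabla f(x^{(k)})\rangle$;
>
> b) set $x^{(k+1)}:=x^{(k)}+\gamma_k(s_k-x^{(k)})$.

Jaggi (2013, Theorem 2) proved that this algorithm and three of its variants have an iterate with duality gap at most $\frac{27}{4}C_f(1+\delta)/(K+2)$, for every $K\ge2$. Here $C_f$ is the curvature of $f$, and $\delta$ measures the error allowed in step a).

**Contributions.** We prove this theorem by a single summation over all iterations. The argument uses no preliminary convergence theorem, no induction and no cut-off index. The only numerical sums to evaluate are $\sum k$ and $\sum k(k+1)$. The complete proof is Appendix A, and it relies on no outside result.

The contribution is the proof rather than the constant. For exact subproblems, Freund & Grigas (2016) obtain $4.5\,C_f/K$, which is smaller than our bound once $K>6$.

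**History and Related Work.** The gap bound was proved for the simplex by Clarkson (2010), and for general domains and approximate subproblems by Jaggi (2013). All earlier proofs known to us have two stages. The first shows that the primal error is $O(1/k)$. The second takes one of two forms.

In the first form, one discards an initial part of the run and sums the one-step inequality over the remaining window. The primal rate bounds the error at the start of the window, the step-size sums are estimated, and the cut-off is chosen and rounded. This is the route of Jaggi (2013), Bach (2015), Freund & Grigas (2016) and the survey of Braun et al. (2022). Zhao (2026) also uses a primal rate followed by a window, under a weak growth condition.

In the second form, which is closest to ours, one bounds an average of the gaps with linearly growing weights. Summation by parts leaves a weighted sum of primal errors, and the primal rate is applied to each of them. This approach appears in Lacoste-Julien et al. (2013), already with a constant $6$, and in Lan & Zhou (2016). We take from it the idea of bounding a weighted average.

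Telescoping with the multipliers $(k+1)(k+2)$ is also standard (Freund & Grigas, 2016; Nesterov, 2018; Diakonikolas & Orecchia, 2019). In one pass, it bounds the primal error and certificates that combine several iterates, but not the gap of an individual iterate. Potentials that depend on the horizon $K$ have been used for gradient norms in unconstrained problems (Diakonikolas & Wang, 2022). What we add is to damp the standard multipliers by the factor $3K-2k$, which removes the need for a first stage.

## 2. The Duality Gap as a Certificate

Fix a minimizer $x^*$ of (1). The *primal error* and the *duality gap* at $x\in\mathcal D$ are

$$h(x):=f(x)-f(x^*),\qquad g(x):=\max_{s\in\mathcal D}\,\langle x-s,\nabla f(x)\rangle .$$

Convexity gives $f(x)-f(x^*)\le\langle x-x^*,\nabla f(x)\rangle$, and hence

$$0\le h(x)\le g(x). \tag{2}$$

A small gap therefore certifies a small error without knowledge of $f(x^*)$.

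## 3. Frank-Wolfe Variants and Their Convergence

**The Variants.** We keep the numbering of Jaggi (2013). Fix $\delta\ge0$.

- **Algorithm 2** (approximate subproblems) relaxes step a), accepting any $s_k\in\mathcal D$ with
$$\langle s_k,\nabla f(x^{(k)})\rangle\le\min_{s\in\mathcal D}\langle s,\nabla f(x^{(k)})\rangle+\tfrac12\delta\gamma_kC_f. \tag{3}$$
Algorithm 1 is the case $\delta=0$.
- **Algorithm 3** (line-search) chooses $s_k$ as in (3), and takes $x^{(k+1)}$ to minimize $f$ on the segment from $x^{(k)}$ to $s_k$.
- **Algorithm 4** (fully corrective) chooses $s_k$ as in (3), and takes $x^{(k+1)}$ to minimize $f$ on $\operatorname{conv}(x^{(0)},s_0,\dots,s_k)$.

The last two algorithms minimize over a convex set containing both $x^{(k)}$ and $s_k$. All four therefore satisfy

$$f(x^{(k+1)})\le f\big(x^{(k)}+\gamma_k(s_k-x^{(k)})\big). \tag{4}$$

**The Curvature.** The constant $C_f\ge0$ is the smallest number such that

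$$f\big(x+\gamma(s-x)\big)\le f(x)+\gamma\langle s-x,\nabla f(x)\rangle+\tfrac{\gamma^2}{2}C_f \tag{5}$$

for all $x,s\in\mathcal D$ and $\gamma\in[0,1]$. We assume it is finite, since otherwise there is nothing to prove.

**Convergence of the Duality Gap.** Since $6<27/4$, the following statement contains Theorem 2 of Jaggi (2013).

**Theorem 1** (Primal-Dual Convergence). *For every $K\ge1$, the iterates of each of Algorithms 1–4 satisfy*

$$\min_{1\le k\le K}g(x^{(k)})\le\frac{6\,C_f(1+\delta)}{K+2}.$$

*The same bound holds for the average of these $K$ gaps with weights proportional to $k(k+1)$.*

The proof is in Appendix A. Its idea is to pay for the leftover primal errors with part of the gap itself, using (2), so that they never have to be estimated.

**Choosing the Multipliers.** Up to a curvature term, step $k$ lowers the primal error by at least $\gamma_kg(x^{(k)})$. Multiply this inequality by a non-decreasing weight $w_k$ and sum over $k$. This leaves the terms $(w_k-w_{k-1})h(x^{(k)})$. After replacing $h$ by $g$ in them, each gap retains the coefficient

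$$\gamma_kw_k-(w_k-w_{k-1}).$$

For the standard choice $w_k=(k+1)(k+2)$ this coefficient is zero, so the gaps disappear. For $w_k=(k+1)(k+2)(N-k)$ it equals $k(k+1)$. In that case $w_k-w_{k-1}=(k+1)(2N-3k)$, so the weights are non-decreasing up to $k=K$ exactly when $N\ge3K/2$. We take the smallest such $N$ and clear the denominator.

**Primal Error and Late Iterates.** Jaggi (2013) also states the primal rate, and his proof of the gap bound locates a good iterate in the last third of the run. Neither fact is needed for Theorem 1. Both follow from the same summation with other multipliers, as Appendix B shows.

**Proposition 2.** *The iterates of each of Algorithms 1–4 satisfy*

$$h(x^{(k)})\le\frac{2C_f(1+\delta)}{k+2}\quad(k\ge1),\qquad \min_{\lfloor 2K/3\rfloor\le k\le K}g(x^{(k)})\le\frac{27}{4}\cdot\frac{C_f(1+\delta)}{K+2}\quad(K\ge2).$$

## References

Bach, F. Duality between subgradient and conditional gradient methods. *SIAM J. Optim.*, 25(1):115–129, 2015.

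Braun, G, Carderera, A, Combettes, C W, Hassani, H, Karbasi, A, Mokhtari, A, and Pokutta, S. Conditional gradient methods. arXiv:2211.14103, 2022.

Clarkson, K L. Coresets, sparse greedy approximation, and the Frank-Wolfe algorithm. *ACM Trans. Algorithms*, 6(4), 2010.

Diakonikolas, J and Orecchia, L. The approximate duality gap technique: A unified theory of first-order methods. *SIAM J. Optim.*, 29(1), 2019.

Diakonikolas, J and Wang, P. Potential function-based framework for minimizing gradients in convex and min-max optimization. *SIAM J. Optim.*, 32(3), 2022.

Frank, M and Wolfe, P. An algorithm for quadratic programming. *Naval Res. Logist. Quart.*, 3:95–110, 1956.

Freund, R M and Grigas, P. New analysis and results for the Frank-Wolfe method. *Math. Program.*, 155:199–230, 2016.

Jaggi, M. Revisiting Frank-Wolfe: Projection-free sparse convex optimization. In *ICML*, pp. 427–435, 2013.

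Lacoste-Julien, S, Jaggi, M, Schmidt, M, and Pletscher, P. Block-coordinate Frank-Wolfe optimization for structural SVMs. In *ICML*, 2013.

Lan, G and Zhou, Y. Conditional gradient sliding for convex optimization. *SIAM J. Optim.*, 26(2), 2016.

Nesterov, Y. Complexity bounds for primal-dual methods minimizing the model of objective function. *Math. Program.*, 171:311–330, 2018.

Zhao, R. On the convergence rate of the duality gap in the generalized Frank-Wolfe method under the weak growth condition. arXiv:2608.23767, 2026.

## A. Primal-Dual Convergence

Write $h_k:=h(x^{(k)})$, $g_k:=g(x^{(k)})$ and $C:=C_f(1+\delta)$. We first reprove the usual one-step inequality (cf. Jaggi, 2013, Lemma 5).

**Lemma 3.** *Every step of Algorithms 1–4 satisfies*

$$h_{k+1}\le h_k-\frac{2}{k+2}\,g_k+\frac{2C}{(k+2)^2}. \tag{6}$$

*Proof.* Condition (3) says that $\langle s_k-x^{(k)},\nabla f(x^{(k)})\rangle\le-g_k+\frac12\delta\gamma_kC_f$. Together with (4) and (5), this gives $f(x^{(k+1)})\le f(x^{(k)})-\gamma_kg_k+\frac12\gamma_k^2C$. Subtract $f(x^*)$. □

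**Theorem 1** (restated). *For $K\ge1$, the average of $g_1,\dots,g_K$ with weights proportional to $k(k+1)$, and hence their minimum, is at most $6C/(K+2)$.*

*Proof.* Let

$$\Phi_k:=k(k+1)(3K+2-2k)\,h_k .$$

For $0\le k\le K$, multiply (6) by $(k+1)(k+2)(3K-2k)>0$, which turns its left side into $\Phi_{k+1}$, and subtract $\Phi_k$. Since $(k+2)(3K-2k)-k(3K+2-2k)=6(K-k)$, we get

$$\begin{aligned}
\Phi_{k+1}-\Phi_k&\le(k+1)\big[\,6(K-k)\,h_k-(6K-4k)\,g_k\,\big]+2(3K-2k)\tfrac{k+1}{k+2}\,C\\
&\le-2k(k+1)\,g_k+2(3K-2k)\,C,
\end{aligned}$$

where the second line uses $h_k\le g_k$. Sum over $k=0,\dots,K$. As $\Phi_0=0$ and $\Phi_{K+1}\ge0$,

$$\sum_{k=1}^K k(k+1)\,g_k\;\le\;C\sum_{k=0}^K(3K-2k)\;=\;2K(K+1)\,C .$$

Divide by $\sum_{k=1}^Kk(k+1)=\frac13K(K+1)(K+2)$. □

The point $x^{(K+1)}$ enters only through (6) and $h_{K+1}\ge0$. If a run stops at $x^{(K)}$, append one exact step for the purpose of the analysis.

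## B. Primal Error and Late Iterates

This appendix is not needed for Theorem 1. It repeats the calculation with a general factor $v_k$ in place of $3K-2k$.

**Lemma 4.** *Let $K\ge0$, and let $v_0,\dots,v_K\ge0$ satisfy $(k+2)v_k\ge kv_{k-1}$ for $1\le k\le K$. Then*

$$(K+1)(K+2)\,v_Kh_{K+1}+\sum_{k=1}^Kk(k+1)(v_{k-1}-v_k)\,g_k\le2C\sum_{k=0}^K\frac{k+1}{k+2}\,v_k .$$

*Proof.* Put $v_{-1}:=v_0$ and $\Phi_k:=k(k+1)v_{k-1}h_k$. Multiplying (6) by $(k+1)(k+2)v_k$ gives

$$\Phi_{k+1}-\Phi_k\le(k+1)\big[\big((k+2)v_k-kv_{k-1}\big)h_k-2v_kg_k\big]+2C\,\tfrac{k+1}{k+2}\,v_k .$$

The coefficient of $h_k$ is non-negative, so by (2) the square bracket is at most $-k(v_{k-1}-v_k)g_k$. Sum over $k=0,\dots,K$. □

*Proof of Proposition 2.* The standard choice $v_k=1$, together with $\frac{k+1}{k+2}\le\frac{K+1}{K+2}$, gives

$$h_{K+1}\le\frac{2C(K+1)}{(K+2)^2}\le\frac{2C}{K+3}$$

for all $K\ge0$. This is the first claim.

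For the second, let $K\ge2$ and $m:=\lfloor2K/3\rfloor\ge1$. Take $v_k:=3K-2\max(k,m-1)>0$. For $1\le k<m$ we have $v_{k-1}=v_k$. For $m\le k\le K$ we have $v_{k-1}-v_k=2$ and $(k+2)v_k-kv_{k-1}=6(K-k)\ge0$. So Lemma 4 applies.

With $P:=K(K+1)$ and $Q:=m(m-1)$, we have $\sum_{k=0}^Kv_k=2P-Q$ and $Q\le\frac49K^2\le\frac12P$. Therefore

$$\sum_{k=m}^Kk(k+1)\,g_k\le(2P-Q)\,C\le\tfrac94\big(P-\tfrac23Q\big)\,C .$$

Since $m+1\le\frac23(K+2)$, the weights add up to

$$\sum_{k=m}^Kk(k+1)=\frac{P(K+2)-Q(m+1)}{3}\ge\frac{K+2}{3}\big(P-\tfrac23Q\big).$$

Dividing gives $\min_{m\le k\le K}g_k\le\frac{27}{4}\cdot\frac{C}{K+2}$. □
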